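# HANDLING OUTLYING CURVATURE VIA EUCLIDEAN PROJECTIONS ALONE: NEARLY TIGHT DETERMINISTIC ORACLE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-metric methods scale the gradient by a non-diagonal matrix but project in the Euclidean norm. We ask how many projections such methods need. Let $f$ be $\mu$-strongly convex on $\mathbb R^n$, with curvature bounded by an unknown fixed matrix that has at most $p$ eigenvalues above $\theta$. Given $\mu$ and a bound on the initial error, our quasi-Newton algorithm minimizes $f$ over any closed convex set with $p+\sqrt{\theta/\mu}$ gradients *and* Euclidean projections, up to logarithmic factors. Computing a scaled projection at each step by an inner cutting-plane loop gives the product of these two terms instead. We also show that projecting in the norm of a given matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ takes $\min_j\{j+\sqrt{\lambda_j/\lambda_{n+1-j}}\}$ Euclidean projections, up to logarithmic factors. For every matrix, this count is nearly optimal among deterministic methods that see the set only through projections. Our bounds count oracle calls and assume that auxiliary convex programs, which make no such calls, are solved exactly.

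**Key words.** Two-metric projection, quasi-Newton, scaled projection, oracle complexity, outlying eigenvalues, inscribed ellipsoids

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}\ f(x),\quad\text{s.t.}\quad x\in\Omega, \tag{1.1}$$

where the closed convex set $\Omega$ is available only through its Euclidean projection $\mathcal P$. We assume that a solution $x^*$ exists and write $f^*=f(x^*)$. The function $f$ is convex and differentiable on all of $\mathbb R^n$, and

$$\tfrac12x^THx-f(x)\ \text{ is convex} \tag{1.2}$$

for some unknown matrix $H\succeq0$. For twice differentiable $f$ this says $\nabla^2f\preceq H$. Eigenvalues are listed in decreasing order.

Curvature information can be used for (1.1) in two ways. One may scale the gradient and project in the same metric, which creates a new constrained subproblem at every step. Or one may scale the gradient and keep the cheap projection $\mathcal P$. The second, *two-metric*, approach goes back to Bertsekas and Gafni [3, 7]. Kim, Sra, and Dhillon [11] combined it with BFGS and L-BFGS updates for boxes. They reported strong performance on nonnegative least squares and Kullback-Leibler problems, but gave no rate. Their work raises a basic question: how much of the benefit of scaling survives when only Euclidean projections are allowed?

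To make the question concrete, let $f$ be $\mu$-strongly convex and let $H$ have $p$ eigenvalues above $\theta$. We omit logarithms in this comparison. Accelerated projected gradient [15] needs $\sqrt{\lambda_1(H)/\mu}$ steps. The standard bound for Douglas-Rachford splitting is the same [8]. For *unconstrained quadratics*, $p+\sqrt{\theta/\mu}$ steps suffice [1, 13]. The gains for nonquadratic functions in [9, 13] assume a Lipschitz Hessian.

With constraints, one can remove the outliers by a rank-$p$ change of metric. A projection in that metric reduces to a $p$-dimensional problem [2], which a cutting-plane method solves with about $p$ calls to $\mathcal P$. The total is then $p\sqrt{\theta/\mu}$ projections. The same product appears in Xu's method for problems with few functional constraints [19].

We replace the product by a sum. Suppose a matrix $M\succ0$ is known for which

$$f(x)-f^*\ge\tfrac12\|x-x^*\|_M^2\quad\text{for all }x\in\Omega, \tag{1.3}$$

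where $\|v\|_M^2=v^TMv$. This holds, for example, if $\nabla^2f\succeq M$. With $\log^+t=\max\{0,\log t\}$, define

$$\Phi_+(\theta)=\sum_i\log^+\frac{\lambda_i(H)}{\theta},\qquad \Phi_-(\mu)=\sum_i\log^+\frac{\mu}{\lambda_i(M)},$$

$$N=1+\inf_{\theta,\mu>0}\Big\{\Phi_+(\theta)+\Phi_-(\mu)+\sqrt{\theta/\mu}\Big\}. \tag{1.4}$$

Our main result, Theorem 3.6, reduces a known error bound $\Delta_0$ to $\varepsilon$ with $O(N\log(\Delta_0/\varepsilon))$ gradients and projections. Outliers at either end of the spectrum thus cost an additive term. To our knowledge this projection count is new even for a fully known quadratic. Theorem 4.1 matches it for deterministic methods, up to logarithmic factors, when $M=H$ and when $M=\mu I\preceq H$.

Several of our tools are borrowed.

- We use inscribed ellipsoids [17], with a regularization in the spirit of [12].
- Cuts have been combined with gradient steps in [4, 20], to obtain bounds in terms of $n$ and a scalar smoothness constant.
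- Inner and outer approximations of a set are refined together in [5].
- Our separating inequality is of the type used in projective splitting [6], and our merit value is a forward-backward envelope [16].
- Updating a model only when a smoothness test fails is used in [10].

What is new is a way to share the cost of all scaled projections over an entire run (Lemmas 3.4 and 3.5).

Section 2 describes the algorithm and §3 proves its complexity. Section 4 gives applications and the lower bound, and §5 discusses what remains open.

## 2. Algorithms and Theory

The method works in stages, each of which shrinks an error bound by a constant factor. Until §2.2.2 we describe one stage in normalized form. We assume $0\in\Omega$ and $f(0)=0$. The input is an integer $T\ge1$ and a matrix $\Sigma\succeq I$ with $\log\det\Sigma\le T$. We fix

$$\Gamma=240T,\qquad \eta=1/250.$$

### 2.1. Overview of the method

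We keep no active set. Instead we maintain an estimate $z$ of the solution and an estimate $g$ of the part of the gradient that the constraints absorb. One Euclidean projection checks both. If it refutes $g$, we obtain a cut on $g$, and this cut leads to a descent step. Otherwise we obtain a cut on $z$. Both estimates come from the following construction.

For positive definite $C$ and $S$, let

$$K(C;S)=\operatorname{tr}(S^{-1}C)-n-\log\det(S^{-1}C)\ \ge 0 .$$

Note that $K(C;S)\le\log\det S-\log\det C$ whenever $C\preceq S$.

**Definition 2.1 (Center).** *A* cut *is a pair $(a,\beta)\in\mathbb R^n\times\mathbb R$. Fix a finite list of cuts and a* reference matrix *$S\succ0$. A pair $(z,C)$ with $C\succ0$ is* admissible *if*

$$\langle a,z\rangle+\|a\|_C\le\beta\quad\text{for every cut }(a,\beta).$$

*The* barrier *of the list is $\rho(z)=\inf\{K(C;S):(z,C)\text{ admissible}\}$. Let $q(z)$ be $\|z\|_{S^{-1}}^2$ plus an affine function. A* center *for $Q=q+\rho$ is an admissible pair that minimizes $q(z)+K(C;S)$.*

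The sublevel sets of $q+K$ are compact, so a center exists whenever an admissible pair does. Otherwise the minimum value is $+\infty$.

The algorithm keeps two lists. The *primal list* has reference matrix $\Sigma$ and $q(z)=\|z\|_{\Sigma^{-1}}^2$. We denote its minimum value by $J$. The *dual list* has as its reference a quasi-Newton matrix $B\succeq I$, and outside Lemma 3.1 the symbol $\rho$ denotes its barrier. Every dual cut will have $\beta\ge1$, so $\rho(0)<\infty$.

#### 2.1.1. Quasi-Newton step

The algorithm also keeps a point $x$ and a level $m$. For $w\in\mathbb R^n$ define

$$Q_w(g)=\rho(g)+\Gamma\big(\langle g,w\rangle-f(w)\big)+\|\nabla f(w)-g\|_{B^{-1}}^2 . \tag{2.1}$$

The routine STEP$(w)$ computes a center $(g,D)$ for $Q_w$. If $Q_w(g)+\Gamma m<\eta$, it returns $(g,D)$. Otherwise it forms

$$w^+=w-\tfrac2\Gamma B^{-1}\big(\nabla f(w)-g\big) \tag{2.2}$$

and calls TEST$(w^+,w)$ from §2.2.1. If that test passes, it sets $x\leftarrow w^+$ and $m\leftarrow m-\eta/\Gamma$, and ends the current iteration. We call this a *descent*.

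The dual cuts have normals $-\bar z_j$ with $\bar z_j\in\Omega$. To recover a feasible point we use their gauge

$$\gamma(x)=\min\Big\{\sum_jc_j:\ x=\sum_jc_j\bar z_j,\ c\ge0\Big\}\in[0,\infty].$$

> **Algorithm 1: One stage**
>
> Start with $x=0$, $m=0$, $B=I$, and two empty lists. Repeat the following iteration.
>
> 1. If $\log\det B>T$, return ABORT. Compute $J$, and if $J>3T$, return NONE. If $m\le-1$, return $x/(1+\gamma(x))$. Otherwise let $z$ be the vector of the primal center.
> 2. $(g,D)\leftarrow$ STEP$(x)$.
> 3. Put $\tau=1/(20+20\|z\|_D)$ and $w=x+(\tau/\Gamma)(z-x)$. Call TEST$(x,w)$. Then call STEP$(w)$, discarding any pair it returns.
> 4. Put $\bar g=g-Dz/(4\|z\|_D)$, with $\bar g=g$ if $z=0$. Compute $\bar z=\mathcal P(z-\bar g/2)$ and $d=z-\bar z$.
> 5. If $-\langle\bar g,\bar z\rangle>1+\|d\|^2$, add the dual cut $(-\bar z,\ 1+\|d\|^2)$. Otherwise add the primal cut $(a,\ \langle a,z\rangle-1)$, where $a=\nabla f(w)-\bar g+2d$.

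After an initial evaluation at $0$, each iteration uses at most one projection and two new evaluations of $(f,\nabla f)$. The evaluation points need not be feasible.

### 2.2. Implementation details

#### 2.2.1. Gradient scaling

The routine TEST$(u,v)$ computes

$$y=\nabla f(u)-\nabla f(v),\qquad b=f(u)-f(v)-\langle\nabla f(v),u-v\rangle .$$

It passes if

$$\|y\|_{B^{-1}}^2\le\Gamma b/4 . \tag{2.3}$$

Otherwise it makes the update

$$B\leftarrow B+\frac{2\,yy^T}{\Gamma b} \tag{2.4}$$

and ends the current iteration. We use (1.2) only through the standard inequality

$$\|y\|_{E^{-1}}^2\le2b\quad\text{for every positive definite }E\succeq H, \tag{2.5}$$

which is [15, Theorem 2.1.5] after a linear change of variables. In particular, $b>0$ whenever the test fails.

#### 2.2.2. Choice of parameters

Suppose we have $\bar x\in\Omega$ and $\Delta>0$ with

$$f(\bar x)-f^*\le\Delta,\qquad \|\bar x-x^*\|_M^2\le2\Delta . \tag{2.6}$$

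For $T=1,2,4,\dots$, let $\mu_T$ solve $\Phi_-(\mu_T)=T$. Let $\Sigma$ have the eigenvectors of $M$ and the eigenvalues $\max\{1,\mu_T/\lambda_i(M)\}$, so that $\log\det\Sigma=T$. With $\sigma^2=2\Delta/(\mu_TT)$, run Algorithm 1 on

$$\tilde f(u)=\frac6\Delta\big(f(\bar x+\sigma u)-f(\bar x)\big),\qquad \tilde\Omega=(\Omega-\bar x)/\sigma . \tag{2.7}$$

A projection onto $\tilde\Omega$ costs one call to $\mathcal P$. Stop doubling $T$ at the first run that does not abort. If that run returns a point $u$, replace $\bar x$ by $\bar x+\sigma u$. In either case replace $\Delta$ by $11\Delta/12$ and begin the next stage.

If $M$ is a multiple of $I$, the center problems are small. Both reference matrices are then scalar on the orthogonal complement of the span of the oracle answers. The cuts do not involve that complement. By Fischer's determinant inequality, the optimal matrices are block diagonal and equal the reference there. Hence the dimension of these problems is at most the number of oracle calls in the run.

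## 3. Convergence

We begin with the geometry of centers.

**Lemma 3.1 (Centers).** *In the setting of Definition 2.1, let $(z,C)$ be a center for $Q$.*

*(a) The barrier is convex. It does not decrease when a cut is added or $S$ is increased. Moreover $C\preceq S$, and $Q(z')-Q(z)\ge\|z'-z\|_{S^{-1}}^2$ for all $z'$.*

*(b) If $a\ne0$ and $r=|\langle a,z'-z\rangle|/\|a\|_C$, then $Q(z')-Q(z)\ge\frac15\min\{r,r^2\}$.*

*(c) Adding a cut with $a\neq0$ and $\beta\le\langle a,z\rangle+\frac14\|a\|_C$ raises the minimum value by at least $1/20$.*

*Proof.* (a) The constraints and $K$ are convex in $(z,C^{1/2})$, so $\rho$ is convex. Strong convexity of $q$ then gives the last inequality.

We have $K(C;S)=\sum_i\chi(t_i)$, where $\chi(t)=t-1-\log t$ and the $t_i$ are the eigenvalues of $S^{-1/2}CS^{-1/2}$. Replacing each $t_i$ by $\min\{t_i,1\}$ preserves admissibility, and it lowers $K$ unless $C\preceq S$. Thus a center has $C\preceq S$, and $\rho$ is also the infimum of $\sum_i\chi(\min\{t_i,1\})$ over admissible matrices. Increasing $S$ increases no $t_i$, and $\chi$ is decreasing on $(0,1]$. This proves monotonicity in $S$. Monotonicity in the list is clear.

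For (b) and (c), let $(z',C')$ be admissible with objective value $Q(z)+e$, and put $s=\|a\|_{C'}/\|a\|_C$. We claim that

$$e\ge2\log\Big(1+\frac{r^2}{4s}\Big)\quad\text{and}\quad e\ge2\log\frac{(1+s)^2}{4s}. \tag{3.1}$$

Write $C=XX^T$ and $C'=XY^2X^T$ with $Y$ symmetric positive definite. Put $v=z'-z$ and

$$C_1=XYX^T+\tfrac14vv^T,\qquad C_2=\tfrac14X(I+Y)^2X^T .$$

Take a cut $(a_0,\beta_0)$ of the list, with slacks $t=\beta_0-\langle a_0,z\rangle\ge\|X^Ta_0\|$ and $t'=\beta_0-\langle a_0,z'\rangle\ge\|YX^Ta_0\|$. Then

$$\|a_0\|_{C_1}^2\le tt'+\tfrac14(t-t')^2=\tfrac14(t+t')^2,\qquad \|a_0\|_{C_2}\le\tfrac12(t+t').$$

So the midpoint $(z+z')/2$ is admissible with either matrix.

We compare these two pairs with the average over $(z,C)$ and $(z',C')$. At the midpoint, $q$ lies $\frac14\|v\|_{S^{-1}}^2$ below its average. Since $Y\preceq\frac14(I+Y)^2\preceq\frac12(I+Y^2)$, the trace term exceeds its average by at most that amount. The number $\log\det C_1$ exceeds the average log-determinant by $\log(1+\frac14v^T(XYX^T)^{-1}v)$. By Cauchy-Schwarz,

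$$v^T(XYX^T)^{-1}v\ge\frac{\langle a,v\rangle^2}{\|a\|_C\|a\|_{C'}}=\frac{r^2}{s}.$$

For $C_2$ the excess is the sum of $\log\frac{(1+t)^2}{4t}$ over the eigenvalues $t$ of $Y$. This function is nonnegative and grows as $t$ moves away from $1$, and $s$ lies between the extreme eigenvalues of $Y$. So the excess is at least $\log\frac{(1+s)^2}{4s}$. Neither pair has value below $Q(z)$, which proves (3.1).

(b) Let $r\le1$. If $s\ge2$, then $e\ge2\log\frac98>\frac15$. If $s\le2$, then $e\ge2\log(1+r^2/8)\ge r^2/5$. Take the infimum over $C'$. For $r>1$, apply this to $z+v/r$ and use convexity of $Q$.

(c) If $(z',C')$ also satisfies the new cut, then $r\ge s-\frac14$. For $s\le\frac12$ we get $e\ge2\log\frac98$. For $s\ge\frac12$ we get $e\ge2\log\frac{33}{32}>\frac1{20}$. □

The next four lemmas concern Algorithm 1. The dual list defines a model of the constraint,

$$\varphi(u)=\sup_h\{-\langle h,u\rangle-\rho(h)/\Gamma\}.$$

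**Lemma 3.2 (Descent).** *Throughout the run, $f(x)+\varphi(x)\le m$.*

*Proof.* Both sides are initially zero. By Lemma 3.1(a), new cuts and updates of $B$ never increase $\varphi$. It remains to consider a descent from a point $w$.

Let $g$ minimize $Q_w$, and put $G=\nabla f(w)-g$ and $c=\|G\|_{B^{-1}}^2$. Optimality of $g$ gives $-\Gamma w^+\in\partial\rho(g)$. Hence $\varphi(w^+)=-\langle g,w^+\rangle-\rho(g)/\Gamma$. Let $y$ and $b$ come from TEST$(w^+,w)$. Convexity and (2.3) give

$$b\le\langle y,w^+-w\rangle\le\frac{\sqrt{\Gamma b}}2\cdot\frac{2\sqrt c}\Gamma,$$

so $b\le c/\Gamma$. Since $\langle G,w^+-w\rangle=-2c/\Gamma$, we conclude that

$$f(w^+)+\varphi(w^+)=f(w)-\langle g,w\rangle-\frac{\rho(g)+2c}{\Gamma}+b\le-\frac{Q_w(g)}\Gamma\le m-\frac\eta\Gamma.\qquad\square$$

**Lemma 3.3 (Scaling matrix).** *After $j$ updates (2.4),*

$$j\log\tfrac32\ \le\ \log\det B\ \le\ 2\sum_i\log^+\frac{\lambda_i(H)}{12T}.$$

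*Proof.* An update multiplies $\det B$ by $1+2\|y\|_{B^{-1}}^2/(\Gamma b)>\frac32$. This gives the first inequality.

Let $E$ have the eigenvectors of $H$ and the eigenvalues $\max\{1,\lambda_i(H)/(12T)\}$. By (2.5) applied to $12TE$, we have $\|y\|_{E^{-1}}^2\le24Tb$. Each update therefore adds at most $48T/\Gamma=\frac15$ to $\operatorname{tr}(E^{-1}B)$, which is initially at most $n$. Now $K(B;E)\ge0$ gives

$$\log\det B\le\log\det E+j/5\le\log\det E+\tfrac12\log\det B,$$

because $5\log\frac32>2$. □

The following lemma shows that the single projection of an iteration is always useful.

**Lemma 3.4 (Separation).** *Suppose an iteration reaches line 5.*

*(a) If it adds a dual cut, the next iteration ends in line 2 with a descent or an update of $B$.*

*(b) If it adds a primal cut, then*

$$\langle a,u-z\rangle+\|a\|_{B^{-1}}\le f(u)+4\quad\text{for all }u\in\Omega. \tag{3.2}$$

*Proof.* Write $|\cdot|$ for $\|\cdot\|_{B^{-1}}$ on vectors. By Lemma 3.2, the function

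$$Z(h)=\rho(h)+\Gamma\big(\langle h,x\rangle-f(x)+m\big)$$

is nonnegative. Also

$$Q_x(h)+\Gamma m=Z(h)+|\nabla f(x)-h|^2\ge0 . \tag{3.3}$$

(a) The condition in line 5 forces $\bar z\ne0$. By Cauchy-Schwarz,

$$1+\|d\|^2<\langle-\bar z,\bar g\rangle\le\langle-\bar z,g\rangle+\tfrac14\|\bar z\|_D .$$

By Lemma 3.1(c) and (3.3), after the cut we have $\min Q_x+\Gamma m\ge\frac1{20}>\eta$. Nothing checked in line 1 has changed, so the next iteration calls STEP$(x)$, and that call does not return a pair.

(b) Let $\ell(u)=f(w)+\langle\nabla f(w),u-w\rangle$ and $y=\nabla f(x)-\nabla f(w)$. We first bound

$$\Theta=\ell(z)-\langle g,z\rangle-m$$

from below. Let $h$ minimize $Q_w$, and put $e=Q_x(h)-Q_x(g)\ge0$. From (3.3),

$$\tfrac12e\le\tfrac12\big(Z(h)+|\nabla f(x)-h|^2\big)\le Z(h)+|\nabla f(w)-h|^2+|y|^2 .$$

With $t=\tau/\Gamma\le\frac15$ we have $w=(1-t)x+tz$ and $f(w)=(1-t)\ell(x)+t\ell(z)$. Since TEST$(x,w)$ passed, $\Gamma\ell(x)\le\Gamma f(x)-4|y|^2$. Since STEP$(w)$ returned and $\rho\ge0$,

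$$\begin{aligned}
\eta&>Q_w(h)+\Gamma m\\
&\ge(1-t)\big(Z(h)+|\nabla f(w)-h|^2+4|y|^2\big)+\tau\big(\langle h,z\rangle-\ell(z)+m\big)\\
&\ge\tfrac25e+|y|^2+\tau\langle h-g,z\rangle-\tau\Theta .
\end{aligned}$$

Define $r\ge0$ by $\langle h-g,z\rangle=\pm r\|z\|_D$, with $r=0$ if $z=0$. Lemma 3.1(b) and the choice of $\tau$ give

$$\tfrac25e+\tau\langle h-g,z\rangle\ge\tfrac2{25}\min\{r,r^2\}-\tfrac r{20}\ge-\tfrac1{128}.$$

As $\eta+\frac1{128}<\frac1{80}$, it follows that $\tau\Theta>|y|^2-\frac1{80}$. Hence $\Theta>|y|^2-\frac14(1+\|z\|_D)$. Using $\langle g-\bar g,z\rangle=\frac14\|z\|_D$ and $m>-1$, we obtain

$$\ell(z)-\langle\bar g,z\rangle>|y|^2-\tfrac54 . \tag{3.4}$$

Now let $u\in\Omega$. The projection inequality $\langle d-\bar g/2,u-\bar z\rangle\le0$ and the failed condition in line 5 give

$$\langle\bar g,u\rangle\ge\langle\bar g,\bar z\rangle+2\|d\|^2+2\langle d,u-z\rangle\ge\|d\|^2-1+2\langle d,u-z\rangle .$$

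Combining this with (3.4) and $f\ge\ell$, we find

$$\begin{aligned}
f(u)&\ge\ell(z)-\langle\bar g,z\rangle+\langle\nabla f(w)-\bar g,u-z\rangle+\langle\bar g,u\rangle\\
&\ge|y|^2+\|d\|^2-\tfrac94+\langle a,u-z\rangle .
\end{aligned} \tag{3.5}$$

It remains to bound $|a|$. Since STEP$(x)$ returned, (3.3) gives $|\nabla f(x)-g|<\sqrt\eta<\frac14$. Since $D\preceq B$, we have $|g-\bar g|\le\frac14$. Finally $B\succeq I$, so

$$|a|\le|y|+\tfrac12+2\|d\|\le|y|^2+\|d\|^2+\tfrac74 .$$

Together with (3.5), this proves (3.2). □

Many dual cuts may accumulate, and their normals may be long. However, each normal lies within $\|d\|$ of a primal center, and the primal centers travel only a distance $O(T)$. This lets us recover a feasible point without further projections.

**Lemma 3.5 (One stage).** *Algorithm 1 stops after $O(T)$ iterations.*

*(a) It returns ABORT only if $2\sum_i\log^+(\lambda_i(H)/(12T))>T$.*

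*(b) It returns NONE only if no $u\in\Omega$ satisfies both $f(u)\le-5$ and $\|u\|_{\Sigma^{-1}}^2\le T$.*

*(c) Any point that it returns lies in $\Omega$ and has objective value at most $-\frac12$.*

*Proof.* Each primal cut raises $J$ by at least $\frac1{20}$. This is Lemma 3.1(c) if $a\ne0$, and if $a=0$ then $J$ becomes infinite. So there are at most $60T+1$ primal cuts. There are at most $\Gamma/\eta$ descents, and at most $3T+1$ updates by Lemma 3.3. By Lemma 3.4(a), each dual cut is followed by a descent or an update. This bounds the number of iterations. Part (a) follows from Lemma 3.3.

(b) Suppose such a $u$ exists. Since $B$ only increases, (3.2) shows that $(u,B^{-1})$, with the current $B$, is admissible for every primal cut. As $B^{-1}\preceq I\preceq\Sigma$ and the run has not aborted,

$$J\le\|u\|_{\Sigma^{-1}}^2+\log\det\Sigma+\log\det B\le3T .$$

(c) Let $z_0=0,z_1,\dots,z_k$ be the successive primal centers, with values $0=J_0<\dots<J_k\le3T$. Put $\delta_i=\|z_i-z_{i-1}\|_{\Sigma^{-1}}$. By Lemma 3.1(a) and (c),

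$$\delta_i\le\sqrt{J_i-J_{i-1}}\le\sqrt{20}\,(J_i-J_{i-1}),\qquad\text{so}\quad\sum_i\delta_i\le13.5\,T .$$

We construct matrices $\Sigma^{-1}=D_0\succeq\dots\succeq D_k\succ0$ with $\|z_i\|_{D_i}\le\frac14$. Given $D_{i-1}$, put $r=4\|z_i\|_{D_{i-1}}$, so that $r\le1+4\delta_i$. If $r\le1$, let $D_i=D_{i-1}$. Otherwise let

$$D_i=D_{i-1}-(1-r^{-2})\frac{D_{i-1}z_iz_i^TD_{i-1}}{z_i^TD_{i-1}z_i}.$$

This lowers the log-determinant by $2\log r\le8\delta_i$. Since $D_k\preceq I\preceq B$,

$$K(D_k;B)\le\log\det B+\log\det\Sigma+8\sum_i\delta_i\le110T\le\Gamma/2 .$$

Each dual cut has $\bar z=z_i-d$ for some $i$. Thus $\|\bar z\|_{D_k}\le\frac14+\|d\|\le\frac12+\|d\|^2$. Consequently $(h,D_k)$ is admissible for the dual list whenever $-\langle h,\bar z_j\rangle\le\frac12$ for all $j$. By linear programming duality, the supremum of $-\langle h,x\rangle$ over these $h$ is $\gamma(x)/2$. Therefore

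$$\varphi(x)\ge\tfrac12\gamma(x)-\tfrac12 .$$

Since $m\le-1$, Lemma 3.2 shows that $\gamma(x)$ is finite and that $f(x)\le-\frac12(1+\gamma(x))$. The point $x/(1+\gamma(x))$ is a convex combination of $0$ and the $\bar z_j$, so it lies in $\Omega$. Its value is at most $-\frac12$, by convexity and $f(0)=0$. □

We can now prove the main theorem. All implied constants are absolute.

**Theorem 3.6 (Complexity).** *Let $f$ be convex and differentiable on $\mathbb R^n$ and satisfy (1.2), with $H$ unknown. Suppose we are given $x^0\in\Omega$, a bound $\Delta_0\ge f(x^0)-f^*$, and $0<\varepsilon\le\Delta_0/2$. In each case below, the method of §2 finds $\bar x\in\Omega$ with $f(\bar x)-f^*\le\varepsilon$. The stated bound covers both the evaluations of $(f,\nabla f)$ and the Euclidean projections.*

*(a) If a matrix $M\succ0$ satisfying (1.3) is given, the bound is $O\big(N\log(\Delta_0/\varepsilon)\big)$.*

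*(b) If instead a bound $R>0$ on the diameter of $\Omega$ is given, the bound is, simultaneously for all $\theta>0$,*

$$O\Big(\big(1+\Phi_+(\theta)\big)\log\frac{\Delta_0}\varepsilon+R\sqrt{\frac\theta\varepsilon}\Big).$$

*Proof.* Consider a stage that starts from (2.6). The function $\tilde f$ in (2.7) has the curvature bound $12H/(\mu_TT)$. By Lemma 3.5(a), a run does not abort if $2\Phi_+(\mu_TT^2)\le T$.

Choose $\theta$ and $\mu$ for which the sum in braces in (1.4) is at most $N$. If $T\ge2N$, then $\mu_T\ge\mu$ and $\mu_TT^2\ge\theta$, so the run does not abort. Hence the doubling ends with $T<4N$, and the stage makes $O(N)$ oracle calls.

If the last run returns a point, $f(\bar x)$ decreases by at least $\Delta/12$. Suppose it returns NONE. Since $\Sigma^{-1}\preceq M/\mu_T$, the point $u=(x^*-\bar x)/\sigma$ satisfies $\|u\|_{\Sigma^{-1}}^2\le T$. Lemma 3.5(b) gives $\tilde f(u)>-5$, that is, $f(\bar x)-f^*<5\Delta/6$. In both cases $11\Delta/12$ is a valid error bound. So $O(\log(\Delta_0/\varepsilon))$ stages suffice.

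In case (a), the second condition in (2.6) follows from the first by (1.3). In case (b), use $M=(2\Delta/R^2)I$ in each stage. Then (2.6) holds, and that stage has $N\le1+\Phi_+(\theta)+R\sqrt{\theta/\Delta}$. Summing over the geometric sequence of values $\Delta>\varepsilon$ completes the proof. □

In particular, if $f$ is $\mu$-strongly convex, then $M=\mu I$ gives, for every $p<n$,

$$N\le1+p\log\frac{\lambda_1(H)}{\lambda_{p+1}(H)}+\sqrt{\frac{\lambda_{p+1}(H)}\mu}. \tag{3.6}$$

## 4. Applications & Lower Bounds

### 4.1. Scaled projections and nonnegative least squares

Let $W\succ0$ be given, with eigenvalues $\lambda_i$ and condition number $\kappa$. Projecting a point $c$ onto $\Omega$ in the norm of $W$ means minimizing $\frac12\|x-c\|_W^2$ over $\Omega$. Nonnegative least squares with a matrix $A$ of full column rank is the case $W=A^TA$, $\Omega=\mathbb R^n_+$. Define

$$\nu(W)=\min_{1\le j\le n}\Big\{j+\sqrt{\lambda_j/\lambda_{n+1-j}}\Big\}.$$

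Take $H=M=W$, $\theta=\lambda_j$, and $\mu=\lambda_{n+1-j}$. Then $N\le(1+2\log\kappa)\,\nu(W)$, so

$$O\big(\nu(W)\,(1+\log\kappa)\log(\Delta_0/\varepsilon)\big) \tag{4.1}$$

Euclidean projections suffice.

The factor $\nu(W)$ is necessary for every $W$. The proof uses a resisting oracle [14], with a chain divided between two parts of the problem as in [18].

**Theorem 4.1 (Lower bound).** *Let $f(x)=\frac12\|x\|_W^2$. Let $2\le k\le n/2$ be an integer with $\lambda_{2k}\ge16k^2\lambda_{n+1-2k}$. Consider a deterministic method that knows $W$, receives a point $x^0\in\Omega$, and learns about $\Omega$ only through at most $k-2$ Euclidean projections. Then there are $x^0$ and $\Omega$ for which its output $\hat x$ is infeasible or satisfies*

$$f(\hat x)-f^*>f(x^0)/\kappa .$$

*The set $\Omega$ is defined by lower bounds on $k$ coordinates in an orthonormal basis.*

*Proof.* Let $S$ be spanned by the first $2k$ vectors of an orthonormal eigenbasis of $W$, and $S'$ by the last $2k$. The hypothesis implies $4k\le n$, so $S\perp S'$. We will choose orthonormal vectors $e_1,\dots,e_k\in S$ and $e_1',\dots,e_k'\in S'$. Put

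$$a_1=e_1'-e_1,\qquad a_{i+1}=(e_{i+1}'-e_{i+1})-(e_i'+e_i)\quad(1\le i<k).$$

Let $\Omega=\{x:\langle a_i,x\rangle\ge\beta_i,\ 1\le i\le k\}$, where $\beta_1=1$ and the other $\beta_i$ are zero. The $a_i$ are mutually orthogonal, so

$$\mathcal P(x)=x+\sum_i\max\{0,\beta_i-\langle a_i,x\rangle\}\,\frac{a_i}{\|a_i\|^2}. \tag{4.2}$$

Choose $e_1,e_1'$ first and supply the feasible point $x^0=a_1/2$. We may assume there are exactly $k-2$ queries, and we treat $\hat x$ as query number $k-1$. After query $j$, choose $e_{j+1}\in S$ and $e_{j+1}'\in S'$ orthogonal to the first $j$ queries and to the vectors already chosen. This imposes at most $2j<2k$ conditions in each space. At query $j$, the terms of (4.2) with $i\ge j+2$ vanish. So each answer can be given at once and agrees with the final set $\Omega$.

Suppose $\hat x\in\Omega$. Adding its $k$ constraints and using $\hat x\perp e_k,e_k'$ gives $-2\sum_{i<k}\langle e_i,\hat x\rangle\ge1$. By Cauchy-Schwarz,

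$$f(\hat x)\ge\frac{\lambda_{2k}}{8k}\ge2k\lambda_{n+1-2k}.$$

On the other hand $\sum_ie_i'$ is feasible, so $f^*\le\frac k2\lambda_{n+1-2k}$. Thus $f(\hat x)-f^*\ge\frac32k\lambda_n$, while $f(x^0)/\kappa\le\lambda_n/4$. □

If $k=\lfloor\nu(W)/6\rfloor$ is at least $2$, it satisfies the hypotheses, because $\nu(W)\le n+1$ and $2k+\sqrt{\lambda_{2k}/\lambda_{n+1-2k}}\ge6k$. Combining this with (4.1) gives the following.

**Corollary 4.2.** *Let $W\succ0$ have condition number $\kappa\ge2$, let $f(x)=\frac12\|x\|_W^2$, and let a feasible $x^0$ be given. The deterministic worst-case number of Euclidean projections needed to reach error $f(x^0)/\kappa$ over an unknown closed convex set lies between $\lfloor\nu(W)/6\rfloor-1$ and $O(\nu(W)\log^2\kappa)$.*

The bound (3.6) is nearly optimal in the same sense. Given $H\succeq\mu I$, set $\lambda_{n+1}(H)=\mu$ and

$$\nu'=\min_{1\le j\le n+1}\Big\{j+\sqrt{\lambda_j(H)/\mu}\Big\}.$$

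Then $N\le\nu'\,(1+\log(\lambda_1(H)/\mu))$. If $k=\lfloor\nu'/8\rfloor\ge2$, then $4k\le n$ and $\lambda_{2k}(H)\ge36k^2\mu$. Apply Theorem 4.1 to the matrix $W$ that equals $H$ on its first $2k$ eigenvectors and $\mu I$ on their complement. It shows that $k-1$ projections are needed, even when $f$ is known completely.

### 4.2. KL-divergence minimization

Consider

$$f(x)=\sum_i\Big(b_i\log\frac{b_i}{[Ax]_i}-b_i+[Ax]_i\Big),\qquad b\ge0,$$

on a box of diameter $R$ on which $[Ax]_i\ge\delta>0$ for all $i$. Continue each logarithm below $\delta$ by its quadratic Taylor polynomial. This leaves the problem unchanged and gives (1.2) with $H=\delta^{-2}A^T\operatorname{diag}(b)A$.

Suppose $\lambda_i(H)\le Li^{-\alpha}$ for some $\alpha>0$. Take $p=\lceil(LR^2/\varepsilon)^{1/(2+\alpha)}\rceil$ and $\theta=Lp^{-\alpha}$. Then $\Phi_+(\theta)\le\alpha\log(p^p/p!)\le\alpha p$ and $R\sqrt{\theta/\varepsilon}\le p$. By Theorem 3.6(b), $O((1+\alpha)\,p\log(\Delta_0/\varepsilon))$ gradients and projections suffice. The exponent $1/2$ of accelerated projected gradient thus drops to $1/(2+\alpha)$, without knowledge of $\alpha$ or $L$.

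### 4.3. Penalized linear equations

Let $f_0$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, and let $U$ have $p$ rows. For $f(x)=f_0(x)+\frac\omega2\|Ux-c\|^2$ we may take $H=LI+\omega U^TU$, which gives

$$N\le1+p\log\big(1+\omega\|U\|^2/L\big)+\sqrt{L/\mu}.$$

So $p$ penalized equations add a term logarithmic in the penalty $\omega$. They do not multiply the cost $\sqrt{L/\mu}$.

## 5. Discussion and Future work

For smooth convex objectives with a fixed curvature bound, we have shown that acceleration and the removal of outlying eigenvalues can be combined with one Euclidean projection per iteration. For scaled projections, and for strongly convex problems with a scalar modulus, no deterministic black-box method improves the projection count by more than logarithmic factors.

These are statements about oracle calls. Our constants are large, the center problems are assumed to be solved exactly, and we report no experiments. We do not claim these rates for the algorithms of [11]. The lower bound does not apply to methods that read an explicit description of $\Omega$. It remains open whether the logarithmic gap can be closed, whether gradients at feasible points suffice, and whether the centers can be replaced by updates as cheap as those of L-BFGS.
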